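\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\df}{\stackrel{\bigtriangleup}{=}}
\newcommand{\X}{{\cal X}}
\newcommand{\C}{{\cal C}}
\newcommand{\Hd}{{\cal H}}
\newcommand{\Bd}{{\cal B}}
\newcommand{\F}{\mathbb F}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bc}{{\bf c}}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\sect}[1]{\par\vspace{5mm}\centerline{\sc #1}\vspace{2mm}\par}
\newcommand{\head}[1]{\par\vspace{3mm}{\it #1}}

\begin{document}
\title{An Explicit Asymptotically Optimal Shannon Cipher for Finite-State Sources Against a Wiretapper Guessing Subject to Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\it Abstract -} We consider the Shannon cipher system with a wiretapper who guesses until he comes within distortion $\Delta$ of the message. The optimal security exponents of this system have been obtained by random coding. We construct a deterministic, length-preserving cipher which runs in polynomial time and depends neither on the source statistics nor on the distortion measure. For every finite-state source, single-letter distortion measure and key rate, it attains the optimal exponents of the guessing moments and of the wiretapper's probabilities of error and of early success. For memoryless sources and key rates $R_K<R(\Delta)$ we prove more, provided the set of acceptable guesses for a typical message has rate below the source entropy. With one parameter of the cipher suitably fixed, the expected number of guesses is within a constant factor of that of exhaustive key search. This covers all binary memoryless sources with Hamming distortion, where the factor is at most $1+2/(R(\Delta)-R_K)$. No computational assumption is made.

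\sect{I. Introduction}

We study the construction of ciphers for the Shannon system \cite{sh} of Fig.~1, when the wiretapper is content with an approximation of the message.
$$
\begin{array}{ccccccccc}
&&&&\fbox{\scriptsize Wiretapper}&&&&\\
&&&&\uparrow&&&&\\
\bx&\to&\fbox{\scriptsize Encrypter}&\to&w&\to&\fbox{\scriptsize Decrypter}&\to&\bx\\
&&\uparrow&&&&\uparrow&&\\
&&\bu&&&&\bu&&
\end{array}
$$
\centerline{\small Fig. 1. Message $\bx$, secret key $\bu$ and public cryptogram $w$.}
\vspace{3mm}

A message of $N$ letters is encrypted with a key of $K$ bits, which is used once. The wiretapper knows the source, the cipher and the cryptogram, and his computing power is unlimited. He submits guesses until one of them is within distortion $\Delta$ of the message. Two attacks are always available to him. He can try the $2^K$ keys, or he can disregard the cryptogram and run through a rate-distortion code. A good cipher should leave him nothing substantially better.

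The study of guessing began with Massey \cite{mas} and Arikan \cite{ar}, and Arikan and Merhav \cite{am} added a fidelity criterion. Yamamoto \cite{yam} measured the security of a cipher by the wiretapper's distortion. Merhav and Arikan \cite{ma} solved the guessing problem in the cipher system for exact reconstruction, and Hanawal and Sundaresan \cite{hs} treated general sources in that setting. Haroutunian \cite{har} introduced distortion and reliability requirements into the problem. He computed the rates attained by combining the two attacks, but did not exhibit a cipher which forces these rates. Schieler and Cuff \cite{sc}, Issa and Wagner \cite{iw}, and Weinberger and Merhav \cite{wm} proved that ciphers with the optimal list rate or success exponent exist for memoryless sources. Their proofs use random coding and give no efficient construction.

For exact reconstruction it suffices to compress the message and add the key to $K$ of its bits. With distortion this fails, because the encrypted bits need not all be found. Repeating a short optimal cipher fails as well. For example, with a uniform binary source and Hamming distortion the wiretapper can search the keys of only a fraction $1-2\Delta$ of the short blocks. The $2^K$ decryptions of a typical cryptogram must instead behave like a code attaining list-decoding capacity. Explicit binary codes with random-coding performance are an old problem. For the Gilbert--Varshamov bound, the recent deterministic construction of Yuan and Zhu \cite{yz} takes time $2^{O(N/\sqrt{\log N})}$.

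Our objective is a deterministic polynomial-time cipher which is optimal in the exponent and, below the rate-distortion function, optimal up to a constant factor. We prove the first property for all finite-state sources. We prove the second for memoryless sources under an entropy condition. The construction has three parts.

First, a polynomial keystream ensures that, below the rate-distortion function, one guess tests at most $2^{o(N)}$ keys. Second, the keystream selects a word, and the cryptogram names a permutation which carries this word close to the message. The sets of keys that can be tested together then no longer depend on the cryptogram. Third, the cryptogram itself seeds a hash function which breaks these sets down to bounded size. The last two parts use a freedom which a cipher has and a single code lacks: only most cryptograms have to be good.

The analysis of the keystream adapts the interpolation with hidden derivatives of Brakensiek, Chen, Putterman, Zhang and Zheng \cite{bcp}, see also Jeronimo \cite{jer}, to multiplicity codes with very large input lists. The counting of solutions follows the idea of Kopparty \cite{kop}. The hash function is the norm map of Koll\'ar, R\'onyai and Szab\'o \cite{krs}. The two encryption steps are of Feistel type \cite{lr}, and taking a seed from the source itself is an idea from deterministic extraction \cite{grs}.

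\sect{II. Definitions}

The source alphabet $\X$, of size $a\ge2$, and the reproduction alphabet $\hat\X$ are finite. Logarithms written $\log$ are to the base 2. A {\it finite-state source} with $S$ states generates the vector ${\bf X}$ with probabilities
$$
\Pr\{{\bf X}=\bx\}=\sum_{s_0,\dots,s_N}p_0(s_0)\prod_{j=1}^Np(x_j,s_j\mid s_{j-1}).
$$
This includes Markov and hidden Markov sources. For $S=1$ the source is memoryless, and we denote its probability distribution (PD) by $P^*$.

A distortion measure is a function $d:\X\times\hat\X\to[0,\infty)$ such that every $x$ has some $\hat x$ with $d(x,\hat x)=0$. For $\Delta\ge0$ put
$$
d(\bx,\hat\bx)\df N^{-1}\sum_{j=1}^Nd(x_j,\hat x_j),\qquad
B(\hat\bx)\df\{\bx:d(\bx,\hat\bx)\le\Delta\}.
$$

The key ${\bf U}$ is uniform on $\{0,1\}^K$ and independent of ${\bf X}$. We assume $K\le N\log a$, since a longer key already permits a one-time pad. When $K/N$ converges, its limit $R_K$ is the {\it key rate}. A {\it cipher} produces a cryptogram $W=f_N({\bf X},{\bf U})$ from which ${\bf X}$ can be recovered with the key.

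A {\it guessing strategy} assigns to every cryptogram $w$ a sequence $\hat\bx_1(w),\hat\bx_2(w),\dots$, possibly at random. The {\it number of guesses} is
$$
G\df\min\{l:{\bf X}\in B(\hat\bx_l(W))\}.
$$
If only $L$ guesses are allowed, the wiretapper's error probability is $\Pr\{G>L\}$. He has {\it reliability} $E$ if it is at most $2^{-NE}$ for all large $N$.

For a PD $P$ on $\X$, let ${\cal M}(P,\Delta)$ be the set of conditional PDs $Q$ with $\mbox{E}_{P,Q}\,d(X,\hat X)\le\Delta$. The rate-distortion function and the rate-reliability-distortion function are
$$
R(P,\Delta)\df\min_{Q\in{\cal M}(P,\Delta)}I_{P,Q}(X\wedge\hat X),\qquad
R(P^*,E,\Delta)\df\max_{P:\,D(P\|P^*)\le E}R(P,\Delta).
$$
We also need the rate of the set of acceptable guesses for a message of type $P$:
$$
\Phi(P,\Delta)\df\max_{Q\in{\cal M}(P,\Delta)}H_{P,Q}(\hat X\mid X).
$$

Finally, a set $A\subseteq\{0,1\}^\Lambda$ is an {\it $s$-bit test} if it is recognized by a deterministic automaton with at most $2^s$ states which reads its input once, from left to right. The transitions may depend arbitrarily on the position.

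\sect{III. Formulation of the Results}

For all sufficiently large $N$ and every integer $J$ with $2\le J\le\log\log N$, Section IV-C defines a cipher $f_{N,K,J}$. It depends only on $\X$, $N$, $K$ and $J$. For each key it is a permutation of $\X^N$. Encryption and decryption, including the preparation of all tables, are deterministic and take time polynomial in $N$.

Against any cipher, key search in random order needs at most $(2^K+1)/2$ guesses on average. Our main result shows that against $f_{N,K,J}$ the wiretapper can improve on this only by a factor $J$.

\head{Theorem 1:} Let the source be memoryless, let $K/N\to R_K$, and suppose that
\begin{equation}\label{eps}
\varepsilon\df\min\{R(P^*,\Delta)-R_K,\ H_{P^*}(X)-\Phi(P^*,\Delta)\}>0 .
\end{equation}
Let $J$, constant or depending on $N$, satisfy $2\varepsilon^{-1}\log a<J\le\log\log N$. Then for all sufficiently large $N$, every strategy against $f_{N,K,J}$ and every $L$,
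\begin{equation}\label{T1}
\Pr\{G\le L\}\le(J-1)L\,2^{-K}+2^{-N/\log N},
\qquad\mbox{and}\qquad \mbox{E}\,G\ge\frac{2^K}{2J}.
\end{equation}

In two basic cases the second term in (\ref{eps}) imposes no restriction.

\head{Corollary 1:} Suppose that the memoryless source is binary with Hamming distortion, or that it is uniform, $|\hat\X|\le a$ and $d$ is arbitrary. Then (\ref{T1}) holds for every $R_K<R(P^*,\Delta)$ with the constant
$$
J=1+\left\lfloor\frac{2\log a}{R(P^*,\Delta)-R_K}\right\rfloor .
$$

The order $1/\varepsilon$ is that of the list size given by random coding \cite{el}. Some dependence on $\varepsilon$ is unavoidable. For the uniform binary source and fixed $0<\Delta<1/2$, Blinovsky's bound \cite{bl} says that any set of rate $R(P^*,\Delta)-2\varepsilon$ has $\Omega(\log(1/\varepsilon))$ elements in one Hamming ball of radius $N\Delta$. By removing such groups from the possible decryptions, the wiretapper saves a factor $\Omega(\log(1/\varepsilon))$ against every cipher.

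The next theorem needs no condition like (\ref{eps}) and allows memory.

\head{Theorem 2:} Let $J\to\infty$ with $J\le\log\log N$. For every finite-state source and every $d$ there is a sequence $\delta_N\to0$ with the following property. For all large $N$, all $K$ and $\Delta$, and any other cipher with a $K$-bit key, there is a strategy against that cipher whose number of guesses $G'$ satisfies
\begin{equation}\label{T2}
\Pr\{G\le L\}\le2^{N\delta_N}\Pr\{G'\le L\},\qquad
\Pr\{G>L\}\ge\tfrac12\Pr\{G'>2^{N\delta_N}L\}
\end{equation}
for every strategy against $f_{N,K,J}$ and every $L>0$. Consequently $\mbox{E}\,G^\rho\ge\frac12\,2^{-\rho N\delta_N}\mbox{E}\,(G')^\rho$ for every $\rho>0$.

\vspace{2mm}
For memoryless sources the optimal exponents have a single-letter form.

\head{Corollary 2:} Let the source be memoryless, let $K/N\to R_K$, and let $J$ be as in Theorem 2. The following hold for $f_{N,K,J}$, and no cipher gives a larger value in any of them.

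(a) The infimum of the rates $R_L=\lim N^{-1}\log L(N)$ at which the wiretapper can have reliability $E>0$ is $\min\{R_K,R(P^*,E,\Delta)\}$.

(b) For $\rho>0$ and a limit $L(N)$ of rate $R_L\in[0,\infty]$, the least value of $\mbox{E}\min\{G,L(N)+1\}^\rho$ grows with exponent
$$
\max_P\,[\rho\min\{R_K,R_L,R(P,\Delta)\}-D(P\|P^*)].
$$

(c) The greatest probability of success in one guess decays with exponent
$$
\min_P\,[\min\{R_K,R(P,\Delta)\}+D(P\|P^*)].
$$

For $\rho=1$ and the value of $R_L$ in (a), parts (a) and (b) give the extreme pair of rates of \cite{har}. Part (c) is the exponent of \cite{iw}, \cite{wm} for lossless decryption. With $J=\lfloor\log\log N\rfloor$, one cipher satisfies Theorems 1 and 2 together.

Both theorems use the following keystream generator. For $s=\Lambda^{o(1)}$ its loss $\eta$ is $o(\Lambda)$.

\head{Theorem 3:} There is an absolute constant $C$ such that, for all sufficiently large $\Lambda$ and all integers $1\le K_0\le\Lambda$ and $1\le s\le\sqrt\Lambda$, a map $\Psi:\{0,1\}^{K_0}\to\{0,1\}^\Lambda$, computable in deterministic time polynomial in $\Lambda$, satisfies
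\begin{equation}\label{T3}
|\{\xi:\Psi(\xi)\in A\}|\le2^\eta\left(1+2^{K_0-\Lambda}|A|\right),\qquad
\eta=C\Lambda\,\frac{\log s+\log\log\Lambda}{\log\Lambda},
\end{equation}
for every $s$-bit test $A$.

\vspace{2mm}
These results are asymptotic, and the convergence in our proofs is very slow. We do not know whether the condition $\Phi(P^*,\Delta)<H_{P^*}(X)$ can be removed from Theorem 1.

\sect{IV. Proofs}

\head{A. Known tools}

We use the method of types \cite{ck}. There are at most $(N+1)^a$ type classes ${\cal T}_P\subseteq\X^N$. Up to a factor $(N+1)^a$, the class ${\cal T}_P$ has size $2^{NH_P(X)}$ and, for a memoryless source, probability $2^{-ND(P\|P^*)}$. It can be covered by $2^{NR(P,\Delta)+o(N)}$ balls, uniformly in $P$. Summation over joint types gives
\begin{align}
|B(\hat\bx)\cap{\cal T}_P|&\le(N+1)^{a|\hat\X|}\,2^{N(H_P(X)-R(P,\Delta))},\label{ball}\\
|\{\hat\bx:\bx\in B(\hat\bx)\}|&\le(N+1)^{a|\hat\X|}\,2^{N\Phi(P,\Delta)}\qquad(\bx\in{\cal T}_P).\label{coball}
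\end{align}
The function $R(P,\Delta)$ is continuous. The function $\Phi(P,\Delta)$ is upper semicontinuous, by compactness.

We use the bounded differences inequality \cite{mcd}. If a function of at most $n$ independent variables changes by at most 1 when one variable changes, then it exceeds its mean by more than $z$ with probability at most $e^{-2z^2/n}$.

\head{Proposition} \cite{krs}: Let $\alpha_{ij},\beta_j$, $1\le i,j\le J$, be elements of a field, with $\alpha_{ij}\ne\alpha_{ij'}$ whenever $j\ne j'$. Then the system $\prod_{i=1}^J(z_i-\alpha_{ij})=\beta_j$, $1\le j\le J$, has at most $J!$ solutions $(z_1,\dots,z_J)$.

\vspace{2mm}
Let $\Nm(z)=\prod_{i=0}^{J-1}z^{2^{bi}}$ be the norm from $\F_{2^{bJ}}$ to $\F_{2^b}$. Each map $z\mapsto z^{2^{bi}}$ is additive and injective. Hence for distinct $u_1,\dots,u_J\in\F_{2^{bJ}}$ and any $\beta_1,\dots,\beta_J$,
\begin{equation}\label{norm}
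|\{\sigma\in\F_{2^{bJ}}:\Nm(\sigma+u_j)=\beta_j,\ 1\le j\le J\}|\le J!.
\end{equation}

\head{B. The keystream}

The auxiliary symbols of this subsection are local to it. The Hasse derivatives of a polynomial $g$ are defined by $g(X+T)=\sum_jg^{[j]}(X)T^j$.

\head{Lemma 1:} Let $p\ge17$ be prime. Let $n,s,k,r$ be positive integers with $k\le M\df ns\le p$ and $r\le p$. Suppose that the sets $S_1,\dots,S_n\subseteq\F_p^s$ satisfy
\begin{equation}\label{theta}
\prod_{i=1}^n|S_i|\le\Theta\df r^{M-k}\,(900s^2\ln^3p)^{-M}.
\end{equation}
Then at most $p^{10(r+s)}$ polynomials $g\in\F_p[X]$ of degree less than $k$ satisfy
\begin{equation}\label{adm}
(g^{[0]}(i),\dots,g^{[s-1]}(i))\in S_i,\qquad1\le i\le n.
\end{equation}

{\it Proof:} We may assume that all $S_i$ are nonempty. Put $\omega=r+s-1$ and $t=sr^2$. For $F\in\F_p[X,Y_0,\dots,Y_\omega]$ write $F[g]=F(X,g^{[0]},\dots,g^{[\omega]})$. We find $F\ne0$ with $F[g]=0$ for all $g$ in question, and then count the solutions of this equation.

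{\it Step 1: the monomials.} Give $Y_l$ weight $0$ if $l<s$ and weight $l-s+1$ if $l\ge s$. Allow in $F$ the monomials $X^j\prod_lY_l^{c_l}$ of weight at most $rt$ for which
$$
j<tM,\qquad c_l<r^2\ \ (l<s),\qquad\sum_{l\ge s}c_l\le t(\ln r+2).
$$
The simplex $\{z\in[0,\infty)^r:\sum_jjz_j\le rt\}$ has volume $V=(rt)^r/(r!)^2$. The mean of $\sum_jz_j$ on it is
$$
\frac{rt}{r+1}\sum_{j=1}^r\frac1j\le t(\ln r+1).
$$
By Markov's inequality, $\sum_jz_j\le t(\ln r+2)$ on a fraction at least $1/(\ln r+2)$ of the simplex. Rounding the coordinates down shows that the number of allowed monomials is at least
\begin{equation}\label{unk}
tM\,r^{2s}\,V/(\ln r+2).
\end{equation}

{\it Step 2: the conditions at one point.} Fix $i$ and $(y_0,\dots,y_{s-1})\in S_i$, and put $\psi(T)=\sum_{j<s}y_jT^j$. Suppose that $g^{[j]}(i)=y_j$ for all $j<s$, and let $\tilde g(T)=g(i+T)-\psi(T)$. Taylor's formula gives, for $j<s$,
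$$
0=\tilde g^{[j]}(0)=\sum_{l\ge j}\binom lj(-T)^{l-j}\,\tilde g^{[l]}(T).
$$
Solve these identities for $\tilde g^{[s-1]},\dots,\tilde g^{[0]}$ in turn. Since $\tilde g^{[l]}(T)=g^{[l]}(i+T)$ for $l\ge s$, we obtain constants $\alpha_{jl}$, independent of $g$, such that
\begin{equation}\label{tay}
g^{[j]}(i+T)\equiv\psi^{[j]}(T)+\sum_{l=s}^{\omega}\alpha_{jl}T^{l-j}g^{[l]}(i+T)\pmod{T^{r+1}},\qquad j<s.
\end{equation}
The omitted terms have $l\ge r+s$, so they are divisible by $T^{r+1}$.

Introduce new variables $Z_0,\dots,Z_{s-1}$ and substitute in $F$
$$
X=i+T,\qquad Y_j=\psi^{[j]}(T)+\sum_{l=s}^{\omega}\alpha_{jl}T^{l-j}Y_l+T^{r+1}Z_j\quad(j<s).
$$
For an integer $\lambda\ge1$, require the result to be divisible by $T^{t\lambda}$. This is a system of homogeneous linear conditions on $F$. By (\ref{tay}) it forces $F[g]$ to vanish to order at least $t\lambda$ at $i$.

There is one condition for each monomial which can occur with a power $T^j$, $j<t\lambda$. In such a monomial each $Z$-variable has exponent less than $t\lambda/r=sr\lambda$. Its weight is at most $rt+j$, because each newly introduced $Y_l$ comes with a power of $T$ at least equal to its weight. Attach a unit cube to each possible exponent vector of $(Y_s,\dots,Y_\omega)$. Since $r(r+1)/2\le t$, comparison of volumes bounds the number of these vectors by
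$$
(rt+t\lambda+t)^r/(r!)^2\le Ve^{\lambda+1}.
$$
So all elements of $S_i$ together impose at most
\begin{equation}\label{con}
|S_i|\,t\lambda\,(sr\lambda)^s\,Ve^{\lambda+1}
\end{equation}
conditions.

{\it Step 3: the multiplicities.} Put $A_0=6s^2\ln^3p$ and take at the point $i$
$$
\lambda_i=\max\left\{0,\left\lfloor\ln\frac{r^s}{A_0^s|S_i|}\right\rfloor\right\}\le s\ln p .
$$
If $\lambda_i=0$, we impose nothing. Otherwise $|S_i|e^{\lambda_i}\le r^s/A_0^s$, and
$$
e\,(\lambda_i/s)(\ln r+2)(s\lambda_i)^s\le2e\ln^2p\,(s^2\ln p)^s<A_0^s .
$$
Therefore (\ref{con}) is less than $ts\,r^{2s}V/(\ln r+2)$. The sum over $i$ is less than (\ref{unk}), so some $F\ne0$ meets all the conditions.

Since $\ln150>5$, assumption (\ref{theta}) gives
$$
\sum_i\lambda_i\ge k\ln r+5M-n\ge M+k(\ln r+3).
$$
The total degree of $F$ in the $Y$-variables is at most $D\df t(\ln r+3)$. Thus $\deg F[g]<tM+kD\le\sum_it\lambda_i$. It follows that $F[g]=0$ for every $g$ of degree less than $k$ which satisfies (\ref{adm}).

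{\it Step 4: reduction to smooth solutions.} Call $g$ a {\it smooth solution} of a polynomial $F'$ if $F'[g]=0$ and $(\partial F'/\partial Y_l)[g]\ne0$ for some $l$. We build a chain of nonzero polynomials $F_0=F,F_1,\dots$, which stops when no $Y$-variable remains.

If $F_j$ has a nonzero partial derivative in a $Y$-variable, let $F_{j+1}$ be such a derivative. Otherwise all its $Y$-exponents are divisible by $p$, so
$$
F_j=\sum_{i=0}^{p-1}X^iF_{j,i}^{\,p}
$$
for some polynomials $F_{j,i}$. In that case let $F_{j+1}$ be a nonzero $F_{j,i}$. In a step of this second kind $F_j[g]=0$ implies $F_{j+1}[g]=0$, as one sees by separating the powers of $X$ modulo $p$.

Each step lowers the $Y$-degree and does not raise the $X$-degree. So there are at most $D$ steps, and the last polynomial has no solutions. Given a solution $g$ of $F$, take the first $j$ with $F_{j+1}[g]\ne0$. That step is a differentiation, so $g$ is a smooth solution of $F_j$.

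{\it Step 5: counting.} Fix a member $F'$ of the chain and a smooth solution $g$ of degree less than $k$. Let $l$ be the largest index with $(\partial F'/\partial Y_l)[g]\ne0$. This polynomial has degree at most
$$
tM+kD\le p^4(\ln p+4)\le p^5/2 .
$$
Hence it is nonzero on at least half of the points $\zeta\in\F_{p^5}$. Call these points good for $g$.

Let $\zeta$ be good for $g$. Suppose that $g+h$ is another solution of $F'$, of degree less than $k$, with the same derivatives of orders $0,\dots,2\omega$ at $\zeta$. Then $h$ has a zero at $\zeta$ of order $v$, where $2\omega<v<p$. For $j\le\omega$ the derivative $h^{[j]}$ has order exactly $v-j$, since $p$ does not divide $\binom vj$.

Expand $F'[g+h]-F'[g]$ in powers of the $h^{[j]}$. The linear term in $h^{[l]}$ has order exactly $v-l$ at $\zeta$. The other nonzero linear terms have larger order. The nonlinear terms have order at least $2(v-\omega)>v$. So the difference is nonzero, a contradiction.

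Each $\zeta$ is therefore good for at most $p^{5(2\omega+1)}$ smooth solutions. By double counting, $F'$ has at most $2p^{5(2\omega+1)}$ of them. Since $2D\le p^4$, the total over the chain is at most $p^{10(r+s)}$. \hfill$\square$

\head{Proof of Theorem 3:} Put $q=\lceil\log\Lambda\rceil$, and let $p$ be the least prime above $2^q$, so that $p<2^{q+1}$. Put
$$
n=\lceil\Lambda/(sq)\rceil,\qquad M=ns,\qquad k=\lceil K_0/q\rceil,\qquad r=\lceil M/q\rceil .
$$
For large $\Lambda$ we have $k\le M\le2\Lambda/q<p$ and $2^q/(2q^2)\le r\le p$.

Cut $\xi$ into $k$ pieces of at most $q$ bits and use them as the coefficients of $g\in\F_p[X]$. For $i=1,\dots,n$, output the $q$ lowest bits of each of the residues $g^{[0]}(i),\dots,g^{[s-1]}(i)$. The first $\Lambda$ of these $Mq$ bits form $\Psi(\xi)$.

We first note that for arbitrary sets $S_i$ the number of $g$ satisfying (\ref{adm}) is at most
\begin{equation}\label{split}
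p^{10(r+s)}\Big(1+3\,\Theta^{-1}\prod_i|S_i|\Big).
\end{equation}
If $\Theta<1$, this holds because the $M\ge k$ values in (\ref{adm}) determine $g$. If $\Theta\ge1$, repeatedly split any product set of size greater than $\Theta$ by halving one factor as evenly as possible. Each resulting piece has size greater than $\Theta/3$, and Lemma 1 applies to the final pieces.

Regard $A$ as a test on $Mq$ bits which ignores the extra bits. Its density is still $\mu=2^{-\Lambda}|A|$. Fixing the state of the automaton after each group of $sq$ bits partitions $A$ into at most $2^{sn}=2^M$ product sets $A_1\times\dots\times A_n$. The preimage $S_i\subseteq\F_p^s$ of $A_i$ has at most $2^s|A_i|$ elements. Summing (\ref{split}), we bound the left side of (\ref{T3}) by
$$
p^{10(r+s)}\,2^M\left(1+3\cdot2^{Mq}\mu/\Theta\right).
$$
Finally,
$$
2^{Mq}/\Theta\le2^{K_0+q}\,(1800\,q^2s^2\ln^3p)^M .
$$
The logarithm of all the extra factors is $O(M\log(sq)+sq)$, which proves (\ref{T3}). \hfill$\square$

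\head{C. The cipher}

Put
$$
m=\lfloor\sqrt{\log\log N}\rfloor,\qquad
\nu=\lfloor\tfrac12\log_am\rfloor,\qquad
\ell=\lceil\sqrt m\rceil,\qquad
n=\lfloor N/(\nu m)\rfloor .
$$
A {\it syllable} is a string of $\nu$ letters, and a {\it block} is a string of $m$ syllables. A message consists of $n$ blocks and a remainder of fewer than $\nu m$ letters.

Permutations of the $m$ syllable positions act on blocks. Let $T$ be an orbit of this action. Partition $T$ into {\it cells} according to the first $m-\ell$ syllables. Let $\kappa(T)$ be the number of cells divided by $|T|$, and put
$$
\chi(T)\df1/m+2\kappa(T)^{1/4}.
$$
The next lemma provides $|T|$ permutations which carry any one block to approximately all blocks of $T$, once each.

\head{Lemma 2:} There are permutations $\pi_w$, $w\in T$, of the syllable positions with the following property. For every $c\in T$ there are a set $M_c\subset T$ and an injection $\tau_c:M_c\to T$ such that $\tau_c(w)$ lies in the cell of $\pi_wc$ for all $w\in M_c$, and
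$$
1/m\le|T\setminus M_c|/|T|\le\chi(T).
$$

{\it Proof:} Choose the $\pi_w$ independently and uniformly. For fixed $c$ the blocks $\pi_wc$ are independent and uniform on $T$. In each cell, match as many as possible of the indices $w$ whose block falls there to distinct elements of the cell. Let $Z_c$ be the number of unmatched indices.

The number of indices falling in a cell of size $z$ has mean $z$ and variance at most $z$. Its expected excess over $z$ is thus at most $\sqrt z/2$. The Cauchy--Schwarz inequality gives $\mbox{E}Z_c\le\frac12\sqrt{\kappa(T)}\,|T|$. Changing one permutation changes $Z_c$ by at most 1, so
$$
\Pr\{Z_c>\mbox{E}Z_c+|T|^{3/4}\}\le e^{-2\sqrt{|T|}}<1/|T| .
$$
Since $1/|T|\le\kappa(T)\le1$, some choice has $Z_c\le2\kappa(T)^{1/4}|T|$ for all $c$. If necessary, discard matches until $\lceil|T|/m\rceil$ indices are unmatched. This number is also at most $\chi(T)|T|$. \hfill$\square$

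\vspace{2mm}
We fix these tables by exhaustive search. There are at most $(m!)^{a^{\nu m}}=N^{o(1)}$ families to examine for each orbit.

A {\it local key} for $T$ consists of two integers of $\nu m\lceil\log a\rceil$ bits each. The first, reduced modulo $|T|$, selects $c\in T$. The second, reduced modulo $|T\setminus M_c|$, selects a shift $z$. Extend $\tau_c$ to a permutation $\tau_{c,z}$ of $T$ by sending the $j$-th element of $T\setminus M_c$ to the $(j+z)$-th element of $T\setminus\tau_c(M_c)$, cyclically.

If the local key is uniform, each residue has probability at most 2 divided by the modulus. For given $w$ and $x$, at most $a^{\nu\ell}$ blocks $c$ have $\pi_wc$ in the cell of $x$. Therefore, for all $w,x\in T$,
\begin{equation}\label{flat}
\Pr\{\tau_{c,z}(w)=x\}\le\theta/|T|,\qquad\theta\df2(a^{\nu\ell}+m),\qquad\theta^n=2^{o(N)}.
\end{equation}

The {\it class} $\C$ of a message is the set of messages with the same block orbits $T_1,\dots,T_n$ and the same remainder. Since $a^\nu\le\sqrt m$, the number $Z$ of classes satisfies
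$$
Z\le(m+1)^{n\sqrt m}\,a^{\nu m}=2^{o(N)} .
$$
Let $b$ be the least integer with $2^{bJ}\ge a^N$. If $|\C|<2^b$, the message is sent unchanged. Otherwise let $i_0$ be the least index for which the set $\Hd=T_1\times\dots\times T_{i_0}$ of {\it heads} has at least $2^b$ elements. Let $\Bd=\prod_{i>i_0}T_i$ be the set of {\it bodies}. Then
\begin{equation}\label{headsize}
|\C|=|\Hd||\Bd|,\qquad b\le\log|\Hd|\le NJ^{-1}\log a+o(N).
\end{equation}

Identify $\Hd$ with the integers modulo $|\Hd|$, and $\F_{2^b}$ with $\{0,\dots,2^b-1\}$. Binary expansion embeds the keys in $\F_{2^{bJ}}$ and gives an injection $\sigma:\Bd\to\F_{2^{bJ}}$. Take $\Psi$ from Theorem 3 with
$$
\Lambda=2N\lceil\log a\rceil,\qquad K_0=K+\lceil\log|\Hd|\rceil,\qquad s=\lceil\log^2\Lambda\rceil .
$$
Then $\eta=O(N\log\log N/\log N)$, and so $J\eta=o(N)$.

A message with head $h$ and body blocks $x_{(i)}$, $i>i_0$, is encrypted in two steps.

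\begin{enumerate}
\item Cut $\Psi(\bu,h)$ into consecutive local keys $(c_i,z_i)$, $i>i_0$. Put $w_i=\tau_{c_i,z_i}^{-1}(x_{(i)})$ and $\bw=(w_i)_{i>i_0}\in\Bd$.
\item Put $v=h+\Nm(\sigma(\bw)+\bu)\bmod|\Hd|$.
\end{enumerate}

The cryptogram $f_{N,K,J}(\bx,\bu)$ has head $v$, body $\bw$ and the original remainder. It belongs to $\C$, so the receiver knows the class. He recovers $h$ from step 2 and then the body from step 1. Thus every key permutes every class. The field can be constructed in deterministic polynomial time \cite{shoup}, and all other operations also take polynomial time.

We record two facts for later use.

(F1) If ${\bf X}$ is uniform on $\C$, then $(W,{\bf U})$ is uniform on $\C\times\{0,1\}^K$. In particular, the key is uniform given the cryptogram.

(F2) Fix $\C$, $\bw$ and a reproduction vector on the body positions. The condition that the body $(\tau_{c_i,z_i}(w_i))_{i>i_0}$ has at most a given total distortion from this vector is an $s$-bit test on the keystream, for large $N$. The same is true of the body $(c_i)_{i>i_0}$. Indeed, the automaton stores the current local key and the counts of the pairs $(x,\hat x)$ seen so far, which takes $O(\log N)$ bits.

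\head{D. Proof of Theorem 1 and Corollary 1}

Write $H=H_{P^*}(X)$, which is at least $\varepsilon$. Fix a small $\gamma>0$. All messages of a class have the same type $P$, so ${\bf X}$ is uniform given its class.

{\it Step 1: typical classes.} Call $\C$ {\it typical} if
$$
\max_x|P(x)-P^*(x)|\le\gamma,\qquad|\C|\ge2^{N(H-\gamma)},\qquad\sum_{i=1}^n\chi(T_i)\le\gamma n .
$$
The first condition fails with exponentially small probability. So does the second, whose probability of failure is at most
$$
\Pr\{P^{*N}({\bf X})>2^{-N(H-\gamma/2)}\}+Z\,2^{-N\gamma/2}.
$$

For the third, note that $\mbox{E}\,\kappa(T_i)$ is the expected reciprocal of the size of the cell of a random block. That cell has at least $\ell$ elements unless the last $\ell$ syllables coincide. Since $H>0$, we get $\mbox{E}\,\kappa(T_i)\to0$, and so $\mbox{E}\,\chi(T_i)\to0$. The $\chi(T_i)$ are independent and lie in $[0,3]$. Altogether, the class is atypical with probability $e^{-\Omega(n)}$.

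Fix a typical class. For small $\gamma$ it has more than $2^b$ elements, because $H>2J^{-1}\log a$. Call $\xi=(\bu,h)$ a {\it seed}. By the first encryption step, the pairs (message, key) correspond bijectively to the pairs $(\xi,\bw)$. Hence $\xi$ and $\bw$ are independent and uniform.

{\it Step 2: removing the dependence on the cryptogram.} Let $\bc(\xi)=(c_i)_{i>i_0}$. Call $(\xi,\bw)$ {\it regular} if $w_i\notin M_{c_i}$ for at most $2\gamma n$ indices $i$. Given $\xi$, these events are independent and their probabilities sum to at most $\gamma n$. So the pair is irregular with probability at most $e^{-2\gamma^2n}$.

Let $\pi_{\bw}$ be the permutation of the body positions which acts as $\pi_{w_i}$ in block $i$. For a regular pair, the body of the message differs from $\pi_{\bw}\bc(\xi)$ in at most $(2\gamma+\ell/m)N\le3\gamma N$ letters. Put $\Delta'=\Delta+3\gamma\max d$. For a reproduction vector $\by$ on the body positions, write $\xi\sim\by$ if the total distortion between $\bc(\xi)$ and $\by$ is at most $N\Delta'$. We have shown that
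\begin{equation}\label{pull}
(\xi,\bw)\mbox{ regular and }\bx\in B(\hat\bx)\quad\Longrightarrow\quad\xi\sim\pi_{\bw}^{-1}\hat\bx_{\rm body}.
\end{equation}
The relation $\sim$ does not involve $\bw$.

{\it Step 3: two counts.} Complete each body by one fixed head and the remainder, and complete $\by$ by zero-distortion reproductions of these letters. Then (\ref{ball}) and (\ref{coball}) apply with $\Delta'$ in place of $\Delta$. By (\ref{coball}), for every $\xi$,
\begin{equation}\label{cy}
|\{\by:\xi\sim\by\}|\le2^{N\Phi(P,\Delta')+o(N)} .
\end{equation}

Now fix $\by$. Under a uniform keystream each value of $(c_i)_{i>i_0}$ has probability at most $2^n/|\Bd|$. By (\ref{ball}), the test $A$ which expresses the relation to $\by$ satisfies
$$
2^{K_0-\Lambda}|A|\le2^K\,\frac{|\Hd|^2}{|\C|}\,2^{N(H_P(X)-R(P,\Delta'))+o(N)} .
$$
By (\ref{headsize}), the rate of the right side is at most
$$
R_K+2J^{-1}\log a-R(P,\Delta')+H_P(X)-H+\gamma+o(1).
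$$
Since $J$ is an integer greater than $2\varepsilon^{-1}\log a$, the difference $\varepsilon-2J^{-1}\log a$ is bounded below by a positive constant. By (\ref{eps}) and continuity, the rate is negative for small $\gamma$, uniformly over typical classes. So (F2) and Theorem 3 give
\begin{equation}\label{cxi}
|\{\xi:\xi\sim\by\}|\le2^{\eta+1}\qquad\mbox{for every }\by .
\end{equation}

{\it Step 4: the norm map.} Call $(\xi_1,\bw)$ {\it exposed} if there are a vector $\by$ and seeds $\xi_2,\dots,\xi_J$ such that, with $\xi_j=(\bu_j,h_j)$,

(i) the keys $\bu_1,\dots,\bu_J$ are distinct and $\xi_j\sim\by$ for all $j$;

(ii) the residue $h_j+\Nm(\sigma(\bw)+\bu_j)\bmod|\Hd|$ is the same for all $j$.

\vspace{1mm}
Fix $\xi_1$ and count the $\bw$ for which the pair is exposed. The number of choices of $\by$ is bounded by (\ref{cy}). By (\ref{cxi}), there are then at most $2^{J(\eta+1)}$ choices of the other seeds. The common residue has $|\Hd|$ possible values. These choices determine all $J$ norms, because $2^b\le|\Hd|$. By (\ref{norm}), at most $J!$ values of $\bw$ remain.

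Since $\bw$ is uniform on $\Bd$, the probability of exposure is at most
$$
J!\,2^{J(\eta+1)}\,\frac{|\Hd|^2}{|\C|}\,2^{N\Phi(P,\Delta')+o(N)}
\le2^{N(\Phi(P,\Delta')+2J^{-1}\log a-H+\gamma)+o(N)} .
$$
By (\ref{eps}) and the upper semicontinuity of $\Phi$, this is exponentially small for small $\gamma$.

{\it Step 5: conclusion.} Fix a cryptogram with head $v$ and body $\bw$, and a guess $\hat\bx$. Each key determines a seed and a message. At most $J-1$ keys give a regular, unexposed pair whose message lies in $B(\hat\bx)$. Indeed, $J$ such keys would satisfy (i) with $\by=\pi_{\bw}^{-1}\hat\bx_{\rm body}$, by (\ref{pull}). They would satisfy (ii) with the residue $v$. So their pairs would be exposed.

By (F1), $L$ guesses succeed on a regular, unexposed pair with probability at most $(J-1)L2^{-K}$. Atypical classes, irregular pairs and exposed pairs have total probability $e^{-\Omega(n)}$. This is at most $2^{-N/\log N}$ for large $N$, since $n\ge N/\log\log N$. The first bound in (\ref{T1}) follows. Summing it over $L$, we get
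$$
\mbox{E}\,G=\sum_{L\ge0}\Pr\{G>L\}\ge\left(1-2^{-N/\log N}\right)^2\frac{2^K}{2(J-1)}\ge\frac{2^K}{2J}.
$$
Theorem 1 is proved.

For Corollary 1 it suffices to check that $H-\Phi(P^*,\Delta)\ge R(P^*,\Delta)$. In the binary case, $R(P^*,\Delta)>0$ implies $\Delta<1/2$ and $R(P^*,\Delta)=H-h_2(\Delta)$, where $h_2$ is the binary entropy. Fano's inequality gives $\Phi(P^*,\Delta)\le h_2(\Delta)$. In the uniform case every $Q\in{\cal M}(P^*,\Delta)$ has
$$
H_{P^*,Q}(\hat X\mid X)\le\log a-I_{P^*,Q}(X\wedge\hat X)\le H-R(P^*,\Delta).
$$
This completes the proof. \hfill$\square$

\head{E. Proof of Theorem 2 and Corollary 2}

For a class $\C$ put
$$
\beta(\C)\df\max_{\hat\bx}\frac{|B(\hat\bx)\cap\C|}{|\C|},\qquad
\Gamma(\C)\df\min\{2^K,1/\beta(\C)\}.
$$
We show that our cipher forces about $\Gamma(\C)$ guesses and that no cipher forces more. All terms $o(N)$ below are uniform in $\C$, $K$ and $\Delta$. Since $J\to\infty$, both $2^b$ and $|\Hd|$ are $2^{o(N)}$.

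{\it Step 1: a uniform message in a class.} Let $|\C|\ge2^b$, and fix a cryptogram and a guess $\hat\bx$. There are at most $\beta(\C)|\C|$ bodies of messages in $B(\hat\bx)\cap\C$. As distortion is additive, they are described by a bound on their total distortion. By (F2) and (\ref{flat}), the keystreams which decrypt $\bw$ to one of these bodies form a test of density at most $\theta^n\beta(\C)|\Hd|$.

Distinct keys have distinct seeds. By Theorem 3, the number of keys which decrypt the cryptogram into $B(\hat\bx)$ is at most
$$
2^\eta\left(1+2^{K+1}|\Hd|^2\theta^n\beta(\C)\right)\le2^{K+o(N)}/\Gamma(\C).
$$
So, by (F1), every strategy satisfies
\begin{equation}\label{class}
\Pr\{G\le L\mid{\bf X}\in\C\}\le2^{o(N)}L/\Gamma(\C)
\end{equation}
when ${\bf X}$ is uniform on $\C$. If $|\C|<2^b$, then $\Gamma(\C)\le|\C|=2^{o(N)}$ and (\ref{class}) is trivial.

{\it Step 2: finite-state sources.} Let $\bx\in\C$. Some sequence of states at the $nm+1$ syllable boundaries carries at least a fraction $S^{-nm-1}$ of the probability of $\bx$. Within each block, permute the syllables only among positions with the same initial and final states. This preserves the joint probability with that state sequence.

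These permutations form a subgroup of index at most $S^{2nm}$ in the group of all permutations within blocks. So the orbit of $\bx$ under the subgroup has at least $S^{-2nm}|\C|$ elements. It follows that
$$
\Pr\{{\bf X}=\bx\mid{\bf X}\in\C\}\le S^{3nm+1}/|\C|=2^{o(N)}/|\C| ,
$$
because $nm\le N/\nu$. Hence (\ref{class}) holds for every finite-state source.

{\it Step 3: an attack on an arbitrary cipher.} Consider the following random guess. With probability $1/2$, decrypt with a uniformly chosen key and take a zero-distortion reproduction. Otherwise choose a class uniformly, take a vector attaining its $\beta$, and permute the syllable positions in each block uniformly and independently. For every message in $\C$ consistent with the cryptogram, this guess succeeds with probability at least $1/(2Z\Gamma(\C))$.

The strategy makes independent guesses of this kind at the odd steps. Thus, for integer $L\ge1$,
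\begin{equation}\label{early}
\Pr\{G'\le L\mid{\bf X}\in\C\}\ge\frac1{8Z}\min\{1,L/\Gamma(\C)\}.
\end{equation}
A given message survives $\lceil2Z\Gamma(\C)(N\ln a+1)\rceil$ independent guesses with probability less than $a^{-N}$. So for each cryptogram there is one sequence of guesses which finds every consistent message within that time. The strategy uses this sequence at the even steps. Then
\begin{equation}\label{late}
G'\le2^{o(N)}\,\Gamma(\C)\qquad\mbox{whenever }{\bf X}\in\C .
\end{equation}

Averaging (\ref{class}) and (\ref{early}) over the classes gives the first inequality in (\ref{T2}). By (\ref{class}), $G>2^{-o(N)}\Gamma(\C)$ with conditional probability at least $1/2$. Together with (\ref{late}) this gives the second inequality. Integrating it against $\rho L^{\rho-1}dL$ gives the statement on moments. Theorem 2 is proved.

{\it Step 4: memoryless sources.} A type class ${\cal T}_P$ is a union of at most $Z$ classes. By (\ref{ball}),
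$$
\sum_{\C\subseteq{\cal T}_P}\frac{|\C|}{|{\cal T}_P|}\,\beta(\C)\le2^{-NR(P,\Delta)+o(N)} .
$$
Write $R_P=\min\{R_K,R(P,\Delta)\}$. Since $1/\Gamma(\C)\le2^{-K}+\beta(\C)$, inequality (\ref{class}) gives
\begin{equation}\label{type}
\Pr\{G\le L\mid{\bf X}\in{\cal T}_P\}\le L\,2^{-NR_P+o(N)} .
\end{equation}
In particular, given ${\cal T}_P$, we have $G\ge2^{NR_P-o(N)}$ with probability at least $1/2$.

Conversely, against any cipher the wiretapper can alternate key search with the coverings of the type classes, taken in increasing order of $R(P,\Delta)$, as in \cite{har}. Then $G\le2^{NR_P+o(N)}$ on ${\cal T}_P$. Weighting these two bounds by the probabilities of the types proves (b).

If $R_L$ is below the value in (a), then by continuity some $P$ has $D(P\|P^*)<E$ and $R_P>R_L$. By (\ref{type}), the types near $P$ make the error probability exceed $2^{-NE}$. If $R_L$ is above that value, then for some $\delta>0$ the alternating strategy succeeds on all types with $D(P\|P^*)\le E+\delta$. This proves (a).

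For (c), inequality (\ref{type}) with $L=1$ bounds the success probability from above. Against any cipher the wiretapper attains the same exponent with a random key or with the most probable ball in the covering of a suitable type class. \hfill$\square$

\end{document}
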